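# Recovering Security Values of MinSup Problems with Quasi-variational Inequality Constraints from Weakly Convergent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a risk-averse leader whose follower solves a quasi-variational inequality in a reflexive Banach space, and we recover the leader's security value from perturbed data. In finite dimension, Lignola and Morgan obtained this value as a double limit of regularized values, for continuously convergent operators and constraint maps. We enlarge the follower's set of test points by a second tolerance and obtain it as a triple limit under much weaker convergences. The operators, monotone in their principal part, need only G-converge, as in homogenization. The constraint maps need neither converge in the sense of Mosco nor be lower semicontinuous in the leader's variable: for bounded sets in a separable space and a compact metric leader set, weak convergence of their graphs suffices. We keep compactness assumptions, semicontinuous convergence of the objectives, continuity of the limit problem in the follower's variable and, when a monotone part is present, convexity of the limit constraint sets. The finite dimensional theorem follows as a corollary. For uniformly strongly monotone and Lipschitz operators on a separable Hilbert space, G-convergence is also necessary. Finally, no two-limit formula of the earlier kind holds under our assumptions, and three of them cannot be dropped whatever the number of limits.

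## 1 Introduction

In a two-stage model, a leader commits to a decision and a follower answers with a solution of a variational problem depending on that decision. When several answers are possible, an optimistic leader counts on the most favourable one, while a pessimistic leader guards against the worst. This paper concerns the pessimistic leader.

Let $H$ be a nonempty closed subset of a Hausdorff space $X$, and let $K$ be a nonempty closed convex subset of a real reflexive Banach space $E$. Let $A:H\times K\to E^*$, and let $S$ be a set-valued map from $H\times K$ to $K$ with nonempty values. The follower's problem is

$$(QVI)(x)\qquad \text{find } u\in S(x,u)\ \text{ such that }\ \langle A(x,u),u-w\rangle\le 0\quad\forall\, w\in S(x,u).$$

Its solution set $\mathcal Q(x)$ is assumed throughout to be nonempty. Given $f:H\times K\to\mathbb R\cup\{-\infty\}$, the *security value* of the leader is

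$$\omega=\inf_{x\in H}\varphi(x),\qquad\text{where}\quad \varphi(x)=\sup_{u\in\mathcal Q(x)}f(x,u).$$

Suppose that only perturbations $A_n,S_n,f_n$ of the data are available. Their security values need not converge to $\omega$. For $E=\mathbb R^h$, Lignola and Morgan [9] therefore used the sets

$$\mathcal Q^n_\varepsilon(x)=\{u\in K:\ d(u,S_n(x,u))\le\varepsilon,\ \ \langle A_n(x,u),u-w\rangle\le\varepsilon\ \ \forall\,w\in S_n(x,u)\}$$

and the values $\omega^n_\varepsilon=\inf_{x\in H}\sup_{u\in\mathcal Q^n_\varepsilon(x)}f_n(x,u)$. Their main result [9, Proposition 4.4], in the form given by its proof, is

$$\omega=\lim_{\varepsilon\to0}\liminf_n\omega^n_\varepsilon=\lim_{\varepsilon\to0}\limsup_n\omega^n_\varepsilon.\tag{1}$$

It requires that $A_n(x_n,u_n)\to A(x,u)$ and $S_n(x_n,u_n)\to S(x,u)$ whenever $(x_n,u_n)\to(x,u)$, and that $S$ be jointly lower semicontinuous. The infinite dimensional case is left open there.

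The same authors studied perturbations of the optimistic model in [10]. They studied regularizations of a fixed pessimistic problem in [11], which is set in Banach spaces, and in [12]. Recent relaxation methods for pessimistic bilevel programs [3], [17] also work with fixed data. For perturbed optimistic programs in finite dimension, Royset [19] avoids Slater's condition by penalizing the constraint on the follower's comparison points, and recovers optimal solutions under calmness. That device is the closest antecedent of ours. At the lower level, stability in Banach spaces is usually based on Mosco convergence of the constraint sets [15], [7].

Our aim is to recover $\omega$ from perturbations that are too weak for these approaches. We let the test point $w$ violate the constraint by a second tolerance $\eta$, and we prove that the resulting values $\omega^n_{\varepsilon,\eta}$ satisfy

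$$\omega=\lim_{\varepsilon\downarrow0}\lim_{\eta\downarrow0}\liminf_n\omega^n_{\varepsilon,\eta}=\lim_{\varepsilon\downarrow0}\lim_{\eta\downarrow0}\limsup_n\omega^n_{\varepsilon,\eta}.\tag{2}$$

The result, Theorem 4.1, goes beyond (1) in three respects.

(i) The space $E$ may be infinite dimensional.

(ii) The operators, assumed monotone in their principal part, may converge only in the sense of G-convergence. The constraints need not be compatible with this convergence, so (2) can hold even when the perturbed solutions converge to a wrong point.

(iii) Lower convergence of $S_n(x_n,u_n)$ and lower semicontinuity of $S$ in $x$ are not required. In particular, variational inequality constraints need no constraint qualification.

We still assume compactness conditions, semicontinuous convergence of the objectives, and continuity properties of the limit problem in the follower's variable. If the operators have a monotone part, $S$ must be convex-valued.

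Section 2 collects the tools. Section 3 shows how (1) fails and defines the new values. Section 4 proves (2), derives (1) in Banach spaces, and characterizes the admissible perturbations of strongly monotone Lipschitz operators. Section 5 shows that the third limit and three of the assumptions cannot be avoided by changing the scheme.

## 2 Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A sequence may be indexed by any infinite subset of $\mathbb N$.

Subsets $G_n$ of a metric space *converge* to $G$, in the Painlevé–Kuratowski sense, if $\operatorname{dist}(z,G_n)\to0$ for $z\in G$ and $\liminf_n\operatorname{dist}(z,G_n)>0$ for $z\notin G$.

An operator $T:K\to E^*$ is *monotone* if $\langle Tu-Tv,u-v\rangle\ge0$ for all $u,v\in K$. It is *$\mu$-strongly monotone*, with $\mu>0$, if this quantity is at least $\mu\|u-v\|^2$.

Bijections $T_n:E\to E^*$ *G-converge* to a bijection $T$ if $T_n^{-1}y\rightharpoonup T^{-1}y$ for all $y\in E^*$ [20]. In that case every $v\in E$ is the weak limit of the points $v_n=T_n^{-1}Tv$, which satisfy $T_nv_n=Tv$. In general, $T_nv$ does not converge to $Tv$, even weakly.

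A *residual* of $S_n$ is a function $s_n:H\times K\times K\to[0,+\infty[$ that vanishes on $\operatorname{gph}S_n=\{(x,u,w):w\in S_n(x,u)\}$. The choice in [9] is $d(w,S_n(x,u))$, where $d$ is the norm distance. The next lemma gives another.

**Lemma 2.1** *Let $H$ be metric, $E$ separable and $K$ bounded. Give $K$ a metric inducing its weak topology, and give $H\times K\times K$ the sum metric. Assume that $\operatorname{gph}S_n$ converges to $\operatorname{gph}S$, and define the graph residuals $s_n=\operatorname{dist}(\cdot,\operatorname{gph}S_n)$. If $z_n$ converges to $z$ along an infinite set of indices, then $s_n(z_n)\to0$ along this set if and only if $z\in\operatorname{gph}S$.*

**Proof**
We have $|s_n(z_n)-s_n(z)|\le\operatorname{dist}(z_n,z)\to0$, so the claim is the definition of convergence of the graphs. $\square$

**Lemma 2.2** *For $k\in\mathbb N$, let $N_k\subseteq\mathbb N$ be infinite and let $(u^k_n)_{n\in N_k}$ converge weakly to $u^k$. Assume that $\|u^k_n\|\le R$ for all $k,n$ and that $u^k\rightharpoonup u$. Then $u^k_{n_k}\rightharpoonup u$ for some increasing sequence of indices $n_k\in N_k$.*

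**Proof**
The closed linear span of the points $u^k_n$ is separable and reflexive. Its closed ball of radius $R$ contains all the points involved, and the weak topology of this ball is induced by a metric $\rho$. Choose $n_k\in N_k$ with $n_k>n_{k-1}$ and $\rho(u^k_{n_k},u^k)\le1/k$. $\square$

## 3 Approximate security values with two tolerances

Formula (1) fails if the constraint maps converge only through their graphs.

**Example 3.1** Let $H=K=[0,1]$, $A_n=A=-1$ and $f_n(x,u)=f(x,u)=x+(u-\frac12)^2$. Let $S_n(x)=\{\max(0,1-nx)\}$. The graphs of $S_n$ converge to the graph of the map given by $S(0)=[0,1]$ and $S(x)=\{0\}$ for $x>0$. We have $\mathcal Q(0)=\{1\}$ and $\mathcal Q(x)=\{0\}$ for $x>0$, so $\omega=\frac14$. But the choice $x=\frac1{2n}$ gives $0\le\omega^n_\varepsilon\le\frac1{2n}+\varepsilon^2$. Both limits in (1) are therefore $0$.

It also fails under G-convergence, even with a fixed constraint set and unique solutions.

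**Example 3.2** Let $H$ be a singleton, let $E=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and let $K$ be the closed ball of radius $6$. Put $S_n=S=\{te_0:0\le t\le2\}$ and $f_n(u)=f(u)=\langle e_0,u\rangle$. Define $T_n$ by

$$T_n^{-1}y=y+\tfrac12\big(\langle e_0,y\rangle e_n+\langle e_n,y\rangle e_0\big).$$

These operators are symmetric, have spectrum in $[\frac23,2]$, and G-converge to the identity. Let $A_n(u)=T_nu-e_0$ and $A(u)=u-e_0$. Then $\mathcal Q=\{e_0\}$ and $\omega=1$.

Since $\langle T_ne_0,e_0\rangle=\frac43$, every perturbed problem has the solution $\frac34e_0$. If $u\in\mathcal Q^n_\varepsilon$, then $\|u-te_0\|\le\varepsilon$ for some $t\in[0,2]$. Testing with $w=\frac34e_0$ gives $\frac43(t-\frac34)^2\le C\varepsilon$, with $C$ independent of $n$. Hence both limits in (1) equal $\frac34$.

In both examples the perturbed follower has too few test points. So, given residuals $s_n$ and numbers $\varepsilon>0$, $\eta\ge0$, we put

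$$\mathcal Q^n_{\varepsilon,\eta}(x)=\big\{u\in K:\ s_n(x,u,u)\le\varepsilon,\ \ \langle A_n(x,u),u-w\rangle\le\varepsilon\ \text{ for all }w\in K\text{ with }s_n(x,u,w)\le\eta\big\}$$

and

$$\varphi^n_{\varepsilon,\eta}(x)=\max\Big\{\inf_{u\in K}f_n(x,u),\ \sup_{u\in\mathcal Q^n_{\varepsilon,\eta}(x)}f_n(x,u)\Big\},\qquad \omega^n_{\varepsilon,\eta}=\inf_{x\in H}\varphi^n_{\varepsilon,\eta}(x),$$

with $\sup\emptyset=-\infty$. The first term in the maximum matters only when $\mathcal Q^n_{\varepsilon,\eta}(x)$ is empty. Thanks to it, the perturbed problems need not be solvable.

The values $\omega^n_{\varepsilon,\eta}$ are nondecreasing in $\varepsilon$ and nonincreasing in $\eta$. Thus, in (2), the limit in $\eta$ is a supremum and the limit in $\varepsilon$ is an infimum, and both exist in $[-\infty,+\infty]$. If $s_n(x,u,w)=d(w,S_n(x,u))$, then $\mathcal Q^n_{\varepsilon,0}=\mathcal Q^n_\varepsilon$.

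## 4 Asymptotic behavior of the approximate security values

As in the theory of semimonotone operators (see [13]), we write

$$A_n(x,u)=B_n(x,u,u),\qquad A(x,u)=B(x,u,u),$$

with $B_n,B:H\times K\times K\to E^*$. The last argument carries the principal part. The choice $B_n(x,u,v)=A_n(x,v)$ suits monotone operators. The choice $B_n(x,u,v)=A_n(x,u)$ imposes no monotonicity on $A_n$ and suits the finite dimensional case.

Let $\sigma$ be **either the norm topology or the weak topology** of $E$, the same in all the conditions below. Conditions $L_1)$–$L_4)$ and $U_2)$ are required for every $x\in H$ and every sequence $(x_n)$ converging to $x$ in $H$ along an infinite set of indices. All follower variables lie in $K$.

*Lower level perturbations.*

$L_1)$ There are $\theta,R>0$ such that, for large $n$ and all $u,w$, the inequality $s_n(x_n,u,w)\le\theta$ implies $\|w\|\le R$. (This is automatic if $K$ is bounded.)

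$L_2)$ If $u_n\rightharpoonup u$, $w_n\rightharpoonup w$ and $s_n(x_n,u_n,w_n)\to0$, then $w\in S(x,u)$.

$L_3)$ If $u_n\rightharpoonup u$ and $w_n\xrightarrow{\sigma}w\in S(x,u)$, then $s_n(x_n,u_n,w_n)\to0$.

$L_4)$ Each $B_n$ is monotone in its last argument. For every $u\in K$ and $v\in S(x,u)$ there is a sequence $v_n\xrightarrow{\sigma}v$ such that $B_n(x_n,u_n,v_n)\to B(x,u,v)$ whenever $u_n\rightharpoonup u$.

*Lower level limit problem, for each fixed $x\in H$.*

$L_5)$ If $u_k\rightharpoonup u$ and $w\in S(x,u)$, there are $w_k\in S(x,u_k)$ with $w_k\to w$.

$L_6)$ If $u_k\rightharpoonup u$ and $v_k\to v$, then $B(x,u_k,v_k)\to B(x,u,v)$. Moreover, either $S$ is convex-valued or $B$ does not depend on its last argument.

*Upper level.*

$U_1)$ For every $t\in\mathbb R$ there is a sequentially compact set $C_t\subseteq X$ such that, for all $n,x,u$, the inequality $f_n(x,u)\le t$ implies $x\in C_t$.

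$U_2)$ If $u_n\xrightarrow{\sigma}u$, then $f(x,u)\le\liminf_nf_n(x_n,u_n)$.

$U_3)$ Every $x\in H$ is the limit of a sequence $(x_n)_{n\in\mathbb N}$ in $H$ such that $\limsup_nf_n(x_n,u_n)\le f(x,u)$ whenever $u_n\rightharpoonup u$ along an infinite set of indices.

The upper level conditions are adapted from [9], and $U_3)$ goes back to [1]. When $\sigma$ is the weak topology, $L_4)$ is a parametric form of G-convergence.

We first show that the new values do not underestimate $\omega$ in the limit.

**Proposition 4.1** *Assume $L_1)$–$L_4)$ and $U_2)$, and fix $\varepsilon>0$. If $x_n\to\bar x$ in $H$ and $0\le\eta_n\to0$ along an infinite set of indices, then*

$$\varphi(\bar x)\le\liminf_n\varphi^n_{\varepsilon,\eta_n}(x_n).\tag{3}$$

*If $U_1)$ also holds, then*

$$\omega\le\lim_{\eta\downarrow0}\liminf_n\omega^n_{\varepsilon,\eta}.\tag{4}$$

**Proof**
Let $\bar u\in\mathcal Q(\bar x)$. Apply $L_4)$ with $u=v=\bar u$ to get $v_n\xrightarrow{\sigma}\bar u$. Since $v_n\rightharpoonup\bar u$, we may take $u_n=v_n$ in $L_4)$ and in $L_3)$. This gives

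$$A_n(x_n,v_n)\to A(\bar x,\bar u),\qquad s_n(x_n,v_n,v_n)\to0.$$

We claim that $v_n\in\mathcal Q^n_{\varepsilon,\eta_n}(x_n)$ for large $n$. Otherwise, for infinitely many $n$ there is $w_n\in K$ with

$$s_n(x_n,v_n,w_n)\le\eta_n,\qquad\langle A_n(x_n,v_n),v_n-w_n\rangle>\varepsilon.$$

By $L_1)$ and reflexivity, a subsequence of $(w_n)$ converges weakly to some $w\in K$. By $L_2)$, $w\in S(\bar x,\bar u)$. The first factor of the pairing converges in norm and the second weakly, so $\langle A(\bar x,\bar u),\bar u-w\rangle\ge\varepsilon$. This contradicts $\bar u\in\mathcal Q(\bar x)$.

The claim and $U_2)$ give

$$f(\bar x,\bar u)\le\liminf_nf_n(x_n,v_n)\le\liminf_n\varphi^n_{\varepsilon,\eta_n}(x_n).$$

Taking the supremum over $\bar u$ proves (3).

Suppose that (4) fails, and take a real number $a$ strictly between its two sides. Then $\liminf_n\omega^n_{\varepsilon,1/k}<a<\omega$ for every $k$. Hence there are an increasing sequence $(n_k)$ and points $x_{n_k}\in H$ with $\varphi^{n_k}_{\varepsilon,1/k}(x_{n_k})<a$. In particular $\inf_Kf_{n_k}(x_{n_k},\cdot)<a$, so $x_{n_k}\in C_a$. A subsequence converges to some $\bar x\in H$, and (3) yields $\omega\le\varphi(\bar x)\le a$, a contradiction. $\square$

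For the opposite inequality we combine Minty's argument [14] with the oscillating test functions of homogenization theory [16]. Such test functions usually violate the constraints. The tolerance $\eta$ makes them admissible.

**Proposition 4.2** *Assume $L_1)$–$L_6)$ and $U_3)$. Then*

$$\lim_{\varepsilon\downarrow0}\lim_{\eta\downarrow0}\limsup_n\omega^n_{\varepsilon,\eta}\le\omega.\tag{5}$$

**Proof**
Suppose that (5) fails, and take a real number $a$ strictly between its two sides. Choose $\bar x\in H$ with $\varphi(\bar x)<a$. Let $(x_n)$ be the sequence given by $U_3)$ for $\bar x$, and let $\theta,R$ be given by $L_1)$ for this sequence. Applying $U_3)$ to a constant sequence in $\mathcal Q(\bar x)$ shows that

$$\inf_{u\in K}f_n(x_n,u)<a\quad\text{for large }n.\tag{6}$$

Put $\varepsilon_k=\theta/k$. For each $k$ there is $\eta_k>0$ with $\limsup_n\omega^n_{\varepsilon_k,\eta_k}>a$. In view of (6), there are an infinite set $N_k$ and points

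$$u^k_n\in\mathcal Q^n_{\varepsilon_k,\eta_k}(x_n)\quad\text{with}\quad f_n(x_n,u^k_n)>a\qquad(n\in N_k).$$

By $L_1)$, after shrinking $N_k$ we have $\|u^k_n\|\le R$ and $u^k_n\rightharpoonup u^k\in K$ along $N_k$. Passing to a subsequence in $k$, we also have $u^k\rightharpoonup\bar u\in K$, and still $\varepsilon_k\to0$.

*Step 1: the limit in $n$.* Fix $k$ and $w\in S(\bar x,u^k)$. By $L_4)$, applied along $N_k$, there is a sequence $w_n\xrightarrow{\sigma}w$ with

$$B_n(x_n,u^k_n,w_n)\to B(\bar x,u^k,w).$$

By $L_3)$, $s_n(x_n,u^k_n,w_n)\to0$. Since $\eta_k>0$, the point $w_n$ is an admissible test point for $u^k_n$ when $n\in N_k$ is large. By monotonicity,

$$\langle B_n(x_n,u^k_n,w_n),u^k_n-w_n\rangle\le\langle A_n(x_n,u^k_n),u^k_n-w_n\rangle\le\varepsilon_k.\tag{7}$$

On the left, the first factor converges in norm and the second weakly. Therefore

$$\langle B(\bar x,u^k,w),u^k-w\rangle\le\varepsilon_k\qquad\forall\,w\in S(\bar x,u^k).\tag{8}$$

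*Step 2: feasibility and cost of $\bar u$.* By Lemma 2.2 there is an increasing sequence $n_k\in N_k$ such that $y_k:=u^k_{n_k}\rightharpoonup\bar u$. We have $s_{n_k}(x_{n_k},y_k,y_k)\le\varepsilon_k\to0$, so $L_2)$ gives $\bar u\in S(\bar x,\bar u)$. We also have $f_{n_k}(x_{n_k},y_k)>a$, so $U_3)$ gives $f(\bar x,\bar u)\ge a$.

*Step 3: the limit in $k$.* Let $w\in S(\bar x,\bar u)$. By $L_5)$ there are $w^k\in S(\bar x,u^k)$ with $w^k\to w$. Inserting $w^k$ in (8) and using $L_6)$, we get

$$\langle B(\bar x,\bar u,w),\bar u-w\rangle\le0\qquad\forall\,w\in S(\bar x,\bar u).\tag{9}$$

If $B$ does not depend on its last argument, (9) says that $\bar u\in\mathcal Q(\bar x)$. Otherwise $S(\bar x,\bar u)$ is convex and contains $\bar u$. Replace $w$ in (9) by $\bar u+t(w-\bar u)$ with $0<t\le1$, divide by $t$, and let $t\downarrow0$. By $L_6)$ we obtain $\langle A(\bar x,\bar u),\bar u-w\rangle\le0$, so again $\bar u\in\mathcal Q(\bar x)$.

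Thus $a\le f(\bar x,\bar u)\le\varphi(\bar x)<a$, a contradiction. $\square$

Together, the two propositions recover both the security value and nearly optimal decisions.

**Theorem 4.1** *Assume $L_1)$–$L_6)$ and $U_1)$–$U_3)$.*

*(a) Formula (2) holds.*

*(b) Let $a>\omega$ be real, and let $\varepsilon>0$ be sufficiently small. For every $\eta>0$, the set $M^n_\eta=\{x\in H:\varphi^n_{\varepsilon,\eta}(x)<a\}$ is nonempty for large $n$. If $(n_k)$ is increasing, $\eta_k\to0$ and $x_k\in M^{n_k}_{\eta_k}$, then $(x_k)$ has a convergent subsequence, and the limit $\bar x$ of any such subsequence satisfies $\varphi(\bar x)\le a$.*

**Proof**
Part (a) follows from (4) and (5). By (5), for small $\varepsilon$ we have $\limsup_n\omega^n_{\varepsilon,\eta}<a$ for all $\eta>0$, so $M^n_\eta\ne\emptyset$ for large $n$. These sets lie in $C_a$, and (3) gives the last assertion. $\square$

**Remark 4.1** Suppose that $\sigma$ is the norm topology and that all $B_n$ are $\mu$-strongly monotone in their last argument. Then $U_3)$ is needed only for norm convergent sequences $(u_n)$. Indeed, once $\bar u\in S(\bar x,\bar u)$ is known, take $z^k\in S(\bar x,u^k)$ with $z^k\to\bar u$. Strong monotonicity in (7) gives

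$$\mu\limsup_{n\in N_k}\|u^k_n-z^k\|^2\le\varepsilon_k-\langle B(\bar x,u^k,z^k),u^k-z^k\rangle.$$

The right side tends to $0$, so the indices in Step 2 can be chosen with $y_k\to\bar u$.

For the distance residual and the norm topology, $L_2)$ and $L_3)$ express Mosco convergence of $S_n(x_n,u_n)$ to $S(x,u)$. The second tolerance can then be omitted, and the original formula holds in Banach spaces.

**Corollary 4.1** *Assume that the hypotheses of Theorem 4.1 hold with $s_n(x,u,w)=d(w,S_n(x,u))$, and that $(A_n(x_n,u_n))$ is bounded whenever $x_n\to x$ and $u_n\rightharpoonup u$. Then*

$$\omega=\lim_{\varepsilon\downarrow0}\liminf_n\omega^n_{\varepsilon,0}=\lim_{\varepsilon\downarrow0}\limsup_n\omega^n_{\varepsilon,0}.$$

**Proof**
Since $\omega^n_{\varepsilon,0}\ge\omega^n_{\varepsilon,\eta}$, inequality (4) gives $\omega\le\liminf_n\omega^n_{\varepsilon,0}$. For the other inequality, repeat the proof of Proposition 4.2 with $\eta_k=0$. Only (7) needs a change. By $L_3)$ there are $w'_n\in S_n(x_n,u^k_n)$ with $\|w'_n-w_n\|\to0$. Testing with $w'_n$ and using the boundedness of $A_n(x_n,u^k_n)$, we get (7) with $\varepsilon_k+o(1)$ on the right. This still yields (8). $\square$

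**Remark 4.2** Corollary 4.1 contains Propositions 4.4 and 4.5 of [9]. Take $E=\mathbb R^h$ and $B_n(x,u,v)=A_n(x,u)$. All our conditions except $L_1)$ follow directly from those of [9], after filling in the missing terms of a subsequence with its limit. We check $L_1)$ in the two cases.

In [9, Proposition 4.4] the set $K$ is necessarily bounded. For fixed $x$, coercivity of $-f$ bounds $\{u:f(x,u)\ge0\}$. If $f(x,u)<0$, then $U_3)$ gives $f_n(x_n,u)<0$ for some $n$, so $u$ lies in a fixed bounded set by the equicoercivity of $(f_n)$ assumed there.

In [9, Proposition 4.5] the sets $S_n(x_n)$ are convex and converge to a nonempty compact set. They are therefore uniformly bounded for large $n$ [18, Corollary 4.12].

The perturbed problems in [9] are solvable, so $\omega^n_{\varepsilon,0}=\omega^n_\varepsilon$. The variants in [9] with a pair $(\varepsilon_1,\varepsilon_2)$ or with strict inequalities are covered too. Their solution sets lie between $\mathcal Q^n_{\varepsilon',0}$ and $\mathcal Q^n_{\varepsilon'',0}$, where $\varepsilon'=\frac12\min_i\varepsilon_i$ and $\varepsilon''=\max_i\varepsilon_i$.

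The next corollary uses only weak convergence in the follower's variable.

**Corollary 4.2** *Let $H$ be compact metric, $E$ separable and $K$ bounded. Assume that:*

- *the graphs of $S_n$ converge to that of $S$ as in Lemma 2.1;*
- *$L_4)$ holds for the weak topology, and $L_5)$, $L_6)$ hold;*
- *$f_n(x_n,u_n)\to f(x,u)$ whenever $x_n\to x$ and $u_n\rightharpoonup u$.*

*Then the conclusions of Theorem 4.1 hold for the graph residuals.*

**Proof**
Lemma 2.1 gives $L_2)$ and $L_3)$. Conditions $L_1)$ and $U_1)$–$U_3)$ are immediate. $\square$

In particular, (2) returns the correct value $\frac14$ in Example 3.1. Here is an application of Theorem 4.1 to a gradient constraint in a composite medium.

**Example 4.1** Let $\Omega\subset\mathbb R^m$ be bounded and open, and let $E=H^1_0(\Omega)$. Let $T_nv=-\operatorname{div}(M(n\,\cdot)\nabla v)$, where the matrix field $M$ is measurable, periodic, bounded, symmetric and uniformly positive definite. These operators G-converge to the homogenized operator $T$ [6]. Let $H$ be a closed ball of $L^2(\Omega)$ with its weak topology, and put

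$$B_n(x,u,v)=T_nv-x,\qquad B(x,u,v)=Tv-x,$$

$$S_n(x,u)=S(x,u)=g(x,u)\,C,\qquad C=\{w\in E:|\nabla w|\le1\text{ a.e.}\},$$

where $g:H\times E\to[0,1]$ is sequentially weakly continuous. Let $K$ be a closed ball containing $C$ and all the sets $T_n^{-1}TC$. Take $f_n=f=\|u-u_d\|^2_{L^2}+\|x\|^2_{L^2}$ with $u_d\in L^2(\Omega)$, and let $s_n(x,u,w)$ be the $L^2$ distance from $w$ to $S(x,u)$.

The embeddings $E\subset L^2\subset E^*$ are compact. So all the assumptions hold for the weak topology, with $v_n=T_n^{-1}Tv$ in $L_4)$ and $x_n=x$ in $U_3)$. Also $\mathcal Q(x)\neq\emptyset$: the solution $u(t)$ of the variational inequality on $tC$ depends continuously on $t\in[0,1]$, so $t\mapsto g(x,u(t))$ has a fixed point. Hence (2) gives the security value for the operator $T$.

Suppose next that $S$ and $S_n$ are described by inequalities $g_j(x,u,w)\le0$ and $g_{j,n}(x,u,w)\le0$, $j=1,\dots,p$. The natural residual is $s_n=\max\{0,g_{1,n},\dots,g_{p,n}\}$. Conditions $L_2)$ and $L_3)$ hold if

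$$g_j(x,u,w)\le\liminf_ng_{j,n}(x_n,u_n,w_n)$$

whenever $x_n\to x$, $u_n\rightharpoonup u$ and $w_n\rightharpoonup w$, with convergence to $g_j(x,u,w)$ when $w_n\xrightarrow{\sigma}w$. No Slater point is involved.

### The case of variational inequality constraints

If $S$ does not depend on $u$, then $L_5)$ is automatic. No lower semicontinuity is then required of the constraints. For strongly monotone Lipschitz operators we can also say exactly which perturbations are admissible.

Let $E$ be a separable Hilbert space. Let $T,T_n:E\to E$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, with $T0=T_n0=0$. These operators are bijective. Call the remaining data *admissible* if:

- $H$ is compact metric, $b:H\to E$ is continuous, $A_n(x,u)=T_nu-b(x)$ and $A(x,u)=Tu-b(x)$;
- for some $r>0$, the sets $S(x)$ are nonempty convex subsets of the closed ball of radius $r$, and $K$ is the closed ball of radius $\Lambda r/\mu$;
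- the graphs of $S_n$ and the functions $f_n$ converge as in Corollary 4.2.

**Proposition 4.3** *Formula (2), with graph residuals, holds for all admissible data if and only if $(T_n)$ G-converges to $T$.*

**Proof**
Assume G-convergence. Each $S(x)$ is closed, being a section of a limit of graphs, and convex. So the variational inequality on $S(x)$ has a solution. Put $B_n(x,u,v)=T_nv-b(x)$ and $B(x,u,v)=Tv-b(x)$. For $v\in S(x)$, the points $v_n=T_n^{-1}Tv$ converge weakly to $v$. They lie in $K$, because

$$\mu\|v_n\|\le\|T_nv_n\|=\|Tv\|\le\Lambda r.$$

Moreover, $B_n(x_n,u_n,v_n)=Tv-b(x_n)\to Tv-b(x)$. Thus $L_4)$ holds. Conditions $L_5)$ and $L_6)$ are clear, and Corollary 4.2 applies.

Conversely, fix $y,\ell\in E$ and $r>\|y\|/\mu$. Let $H$ be a singleton, $b=y$ and $f_n=f=\langle\ell,\cdot\rangle$, and let $S_n=S$ be the closed ball of radius $r$. Then $\omega=\langle\ell,T^{-1}y\rangle$. The point $T_n^{-1}y$ lies in $S_n$ and is a zero of $A_n$, so it belongs to every $\mathcal Q^n_{\varepsilon,\eta}$. By (2),

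$$\limsup_n\langle\ell,T_n^{-1}y\rangle\le\langle\ell,T^{-1}y\rangle.$$

Replacing $\ell$ by $-\ell$, we conclude that $T_n^{-1}y\rightharpoonup T^{-1}y$. $\square$

The data of Example 3.2 are admissible, with $\mu=\frac23$ and $\Lambda=r=2$. There (2) gives the correct value $1$, although every perturbed problem has security value $\frac34$.

## 5 Obstructions for arbitrary approximation schemes

Write $P_n=(A_n,s_n,f_n)$. We now allow a scheme to use arbitrary functions $\Gamma(P_1,\dots,P_n)$, with no continuity, measurability or computability requirement. Counting nested limits is the idea of the solvability complexity index [2], where lower bounds have been obtained from descriptive set theory [5]. That minimization can destroy Borel measurability in bilevel problems is noted in [4].

We use two classical facts.

**(F1)** The set of $\alpha\in\{0,1\}^{\mathbb N\times\mathbb N}$ having finitely many ones in every row is not a countable union of $G_\delta$ sets [8, Section 23.A].

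**(F2)** There is a $G_\delta$ set $G\subseteq\{0,1\}^{\mathbb N}\times[0,1]$ whose projection on the first factor is not Borel [8, 14.2 and 14.3].

For $t\in[0,1]^{\mathbb N}$, define $c_t:[0,1]\to[0,1]$ by $c_t(0)=0$, $c_t(1/j)=t_j/j$ and affine interpolation. This function is continuous, and it is positive on $]0,1]$ exactly when all $t_j$ are positive. Also

$$\|c_t-c_{t'}\|_\infty=\sup_j|t_j-t'_j|/j.\tag{10}$$

**Proposition 5.1** *There are no functions $\Gamma_{i,n}$ such that*

$$\omega=\lim_i\limsup_n\Gamma_{i,n}(P_1,\dots,P_n)\tag{11}$$

*for all data satisfying the hypotheses of Theorem 4.1. This remains true for variational inequality constraints on $H=K=[0,1]$ with continuous, uniformly convergent $A_n,s_n,f_n$.*

**Proof**
Take $A(x,u)=-x$, $f(x,u)=1-u$ and $S(x)=\{w\in K:c_t(x)w\le0\}$. Then $\mathcal Q(0)=K$. For $x>0$, we have $\mathcal Q(x)=\{0\}$ if $c_t(x)>0$, and $\mathcal Q(x)=\{1\}$ otherwise. Thus $\omega=1$ if all $t_j$ are positive, and $\omega=0$ otherwise.

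Given $\alpha\in\{0,1\}^{\mathbb N\times\mathbb N}$, put

$$t^n_j=2^{-(\alpha_{j1}+\dots+\alpha_{jn})}\ \ (j\le n),\qquad t^n_j=0\ \ (j>n),\qquad t_j=\lim_nt^n_j.$$

Let $A_n=A$, $f_n=f$ and $s_n(x,u,w)=c_{t^n}(x)w$. By (10), $c_{t^n}\to c_t$ uniformly, so the hypotheses of Theorem 4.1 hold. The set $\{\alpha:\omega=1\}$ is exactly the set in (F1).

The function $\gamma_{i,n}(\alpha)=\Gamma_{i,n}(P_1,\dots,P_n)$ depends on finitely many entries of $\alpha$, so it is continuous. Therefore

$$V_i=\{\limsup_n\gamma_{i,n}\ge\tfrac12\}=\bigcap_m\bigcup_{n\ge m}\{\gamma_{i,n}>\tfrac12-\tfrac1m\}$$

is a $G_\delta$ set. Formula (11) would give $\{\omega=1\}=\bigcup_I\bigcap_{i\ge I}V_i$, contrary to (F1). $\square$

Consider the smallest class of extended real functions of the sequence $(P_n)$ that contains all functions of finitely many terms and is closed under countable suprema and infima. We call its members *limit formulas*. They include every iterated sequential upper or lower limit, and in particular the expressions in (2).

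**Proposition 5.2** *Modify the hypotheses of Theorem 4.1 in any one of the following ways:*

*(a) drop $L_5)$;*

*(b) require $U_3)$ only for norm convergent sequences $(u_n)$;*

*(c) drop the monotonicity in $L_4)$.*

*Then no limit formula equals $\omega$ for all the resulting data. This holds even for $H=[0,1]$ and norm continuous data converging uniformly with error at most $2^{-n}$. One may take $E=\mathbb R^2$ in (a), and a separable Hilbert space in (b) and (c).*

**Proof**
Give $\{0,1\}^{\mathbb N}\times[0,1]$ the metric $\sum_i2^{-i}|\alpha_i-\alpha'_i|+|x-x'|$. Write the complement of the set $G$ in (F2) as a union of nonempty closed sets $F_j$, and put

$$t_j(\alpha,x)=\min\{1,\operatorname{dist}((\alpha,x),F_j)\}.$$

These functions are $1$-Lipschitz, and all of them are positive exactly on $G$. In each case we construct data depending on $\alpha$ such that

$$\varphi(x)=0\ \text{ if }(\alpha,x)\in G,\qquad\varphi(x)=1\ \text{ otherwise}.\tag{12}$$

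(a) Let $K=[0,1]^2$ and $S(x,u)=\{w\in K:u_1w_2\le0\}$, with residual $u_1w_2$. Put

$$A(x,u)=\big(c_{t(\alpha,x)}(u_1),-1\big),\qquad f(x,u)=1-u_2.$$

If $u_1=0$, then $S(x,u)=K$, and $u$ is a solution exactly when $u_2=1$. If $u_1>0$, then $S(x,u)=[0,1]\times\{0\}$, and $u$ is a solution exactly when $u_2=0$ and $c_{t(\alpha,x)}(u_1)=0$. This proves (12).

(b) Let $S=K$ be the closed unit ball of $\ell^2$, with residual $0$. Put

$$A(x,u)=D(x)u:=\big(t_j(\alpha,x)u_j\big)_j,\qquad f(x,u)=\|u\|^2.$$

Testing with $w=0$ shows that $\mathcal Q(x)=K\cap\ker D(x)$, which gives (12).

(c) Let $S=K$ be the product of that ball with $[0,1]$, with residual $0$. For $u=(y,r)$, put

$$A(x,u)=\big(D(x)y,\ 1-\|y\|^2\big),\qquad f(x,u)=r.$$

A point $(y,r)\in K$ is a solution exactly when $D(x)y=0$ and either $r=0$ or $\|y\|=1$. Again (12) follows.

In each case, let $P_n$ be the data associated with $(\alpha_1,\dots,\alpha_n,0,0,\dots)$. The uniform error is at most $2^{-n}$. All the retained hypotheses hold for the norm topology, with $B_n(x,u,v)=A_n(x,u)$ in (a) and $B_n(x,u,v)=A_n(x,v)$ in (b) and (c).

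Any function of $P_1,\dots,P_n$ is continuous in $\alpha$, so every limit formula is Borel in $\alpha$. But by (12), $\{\alpha:\omega=0\}$ is the projection of $G$, which is not Borel. $\square$

## 6 Concluding remarks

The two tolerances in (2) do different jobs. The tolerance $\varepsilon$ keeps every true response of the follower visible in the perturbed problems. The tolerance $\eta$ supplies the test points needed to exclude false responses. With both, the operators and the constraints can converge independently and only weakly.

Proposition 5.1 shows that the additional limit is unavoidable in this generality. In particular, no rule $\eta=\eta(\varepsilon)$ and no choice of sequences $\varepsilon_n,\eta_n$ works for all data. Proposition 5.2 shows that lower semicontinuity of the constraints, although superfluous in the leader's variable, cannot simply be dropped in the follower's.

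Our results concern global values and give no rate of convergence. Error estimates for particular classes, such as that of Example 4.1, remain to be studied.
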